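\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Local central limit theorem for the elliptic GinOE]{A short proof of the local central limit theorem for the number of real eigenvalues of elliptic GinOE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The elliptic Ginibre orthogonal ensemble (GinOE) is a family of real Gaussian $N\times N$ matrices with an asymmetry parameter $0\le\tau<1$. For even $N$, Forrester proved a local central limit theorem for the number of real eigenvalues, when $\tau$ is fixed and when $\tau=1-\alpha^2/N$ with $\alpha>0$ fixed. We give a proof that needs neither the skew orthogonal polynomials of the ensemble nor the asymptotics of the variance. Plancherel's theorem expresses the generating function through the matrix of multiplication by a Gaussian on the even Hermite functions. Both the location of its zeros and the divergence of the variance follow quickly from this form. The argument covers every sequence $\tau=\tau_N\in[0,1)$ with $N^2(1-\tau_N)\to\infty$, which is exactly the condition for the variance to diverge.
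\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a real matrix consists of real points and complex conjugate pairs, and for a random matrix the number $N_{\mathbb R}$ of real points is itself random. The basic example is the Ginibre orthogonal ensemble (GinOE) of $N\times N$ matrices with independent standard real Gaussian entries. Here the mean \cite{EKS} and the variance \cite{FN07} of $N_{\mathbb R}$ are of order $\sqrt N$. For even $N$ the fluctuations obey a central limit theorem (CLT) \cite{Simm}. They also obey a local central limit theorem (LCLT) \cite[Prop.~2.4]{BF}, that is, a Gaussian approximation of the individual probabilities.

The elliptic GinOE deforms this example towards symmetric matrices. Take independent GinOE matrices $G_1,G_2$ and put
\begin{equation}\label{X}
X=\sqrt{1+\tau}\,S+\sqrt{1-\tau}\,A,\qquad S=\tfrac12(G_1+G_1^T),\quad A=\tfrac12(G_2-G_2^T),
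\end{equation}
where $0\le\tau<1$. Write $N_{\mathbb R}^\tau$ for the number of real eigenvalues of $X$, write $\mu$ and $\sigma^2$ for its mean and variance, and set $p_{l,N}^\tau=\Pr(N_{\mathbb R}^\tau=l)$ for $l\in\mathbb Z$.

Two regimes have been studied for even $N$. When $\tau$ is fixed, $\mu$ and $\sigma^2$ are again of order $\sqrt N$. In the weakly non-symmetric regime $\tau=1-\alpha^2/N$, with $\alpha>0$ fixed, they are of order $N$; see \cite{FN08,BKLL}. In both regimes the CLT is due to Byun, Molag and Simm \cite{BMS}, and the LCLT to Forrester \cite{F}. This note gives a simpler proof of Forrester's theorem, in the following somewhat stronger form.

\begin{theorem}\label{T}
Let $N\ge2$ be even and let $0\le\tau<1$. With $k(x)=\lceil(\mu+\sigma x)/2\rceil$,
\begin{equation}\label{LCLT}
\sup_{x\in\mathbb R}\Big|\frac{\sigma}{2}\,p^\tau_{2k(x),N}-\frac1{\sqrt{2\pi}}e^{-x^2/2}\Big|\le\frac{11}{\sigma}.
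\end{equation}
If $\tau=\tau_N\in[0,1)$ and $N\to\infty$ through even values, then $\sigma\to\infty$ if and only if $N^2(1-\tau_N)\to\infty$. In particular, the left side of \eqref{LCLT} tends to zero for fixed $\tau$, and for $\tau=1-\alpha^2/N$ with fixed $\alpha>0$.
\end{theorem}

The factor $\frac12$ in \eqref{LCLT} is needed because the values of $N_{\mathbb R}^\tau$ are two units apart. It is absent from the display in \cite[Th.~1.1]{F}. This is only a slip of normalisation: the argument there applies to the integer variable $N_{\mathbb R}^\tau/2$, whose standard deviation is $\sigma/2$.

\section{Earlier proofs of LCLTs and methodology}

Suppose that the generating function of a random variable $K\in\{0,\dots,n\}$ factorises as
\begin{equation}\label{fact}
\mathbb E\,z^K=\prod_{j=1}^n(1-\lambda_j+\lambda_jz),\qquad 0<\lambda_j<1.
\end{equation}
Then $K$ is distributed as a sum of independent Bernoulli variables $B_j$ with means $\lambda_j$, and limit theorems follow as soon as its variance diverges. This method is classical \cite{Ha,Be,Pi}. In random matrix theory it has given LCLTs for the real spherical ensemble \cite{FM} and for determinantal point processes \cite{FL}. For the GinOE, Byun and Forrester \cite{BF} obtained \eqref{fact} by noticing that the determinant formula of \cite{KPTTZ} involves a real symmetric matrix.

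We follow the same plan, using the following known estimate \cite[Eq.~(25)]{Pi}. Its standard proof is included for completeness.

\begin{proposition}\label{P1}
If \eqref{fact} holds and $K$ has mean $m$ and variance $v$, then for every integer $k$,
\[
\Big|\Pr(K=k)-\frac1{\sqrt{2\pi v}}e^{-(k-m)^2/(2v)}\Big|\le\frac5v.
\]
\end{proposition}

\begin{proof}
Put $v_j=\lambda_j(1-\lambda_j)\le\frac14$ and $\phi_j(t)=\mathbb E\,e^{it(B_j-\lambda_j)}$, and let $|t|\le\pi$. Since $|\phi_j(t)|^2=1-4v_j\sin^2(t/2)$, both $\phi_j(t)$ and $e^{-v_jt^2/2}$ have modulus at most $e^{-v_jt^2/5}$. By Taylor's theorem they differ by at most $v_j|t|^3/6+v_j^2t^4/8\le v_j|t|^3/2$. Exchanging one factor at a time gives
\[
\Big|\prod_j\phi_j(t)-e^{-vt^2/2}\Big|\le\sum_j\tfrac12v_j|t|^3e^{-(v-v_j)t^2/5}\le v|t|^3e^{-vt^2/5}.
\]
By Fourier inversion, the difference to be estimated is therefore at most
\[
\frac1{2\pi}\int_{\mathbb R}v|t|^3e^{-vt^2/5}\,dt+\frac1{2\pi}\int_{|t|>\pi}e^{-vt^2/2}\,dt\le\frac{25}{2\pi v}+\frac1{\pi^2v}<\frac5v.\qedhere
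\]
\end{proof}

For $K=N_{\mathbb R}^\tau/2$, the work thus lies in proving \eqref{fact} and $v\to\infty$. In \cite{F} each of these rests on a substantial earlier computation. The factorisation comes from the symmetric determinant formula of \cite[Prop.~2.1]{BMS}. That formula relies on the skew orthogonal polynomials of Forrester and Nagao \cite[Th.~1]{FN08}, which are established through a system of recurrences, or alternatively through averages of characteristic polynomials \cite{AKP}. The divergence of the variance is taken from its large $N$ asymptotics \cite{FN08,BKLL}; another derivation of these is in \cite[\S\S4--5]{BMS}.

Neither computation is used below. We start where \cite{F} starts, from the integrated eigenvalue density, and we keep the idea of taking the odd basis functions to be derivatives of the even ones. This structure appears in \cite[Eq.~(4.40)]{FN08} and is stressed in \cite{F}. The new step is to observe that, once the Gaussian weight is absorbed into the basis functions, both skew products are invariant under real translations. The Fourier transform therefore diagonalises them together. The resulting matrix is simple enough for the variance to be bounded below directly.

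\section{The generating function and a proof of Theorem \ref{T}}

Throughout this section $N=2n$, and
\[
Z_N^\tau(z)=\sum_{k=0}^nz^kp^\tau_{2k,N},\qquad s=\frac{1-\tau}{1+\tau}\in(0,1],\qquad\gamma=\sqrt{\frac2{1-\tau}}.
\]
Let $\mathcal P$ be the space of functions $p(x)e^{-x^2/2}$, with $p$ a real polynomial of degree less than $N$. Its even and odd subspaces $\mathcal P_+$ and $\mathcal P_-$ both have dimension $n$. For $f,g\in\mathcal P$ define the skew products
\begin{align*}
\langle f,g\rangle_{\rm r}&=\int_{\mathbb R}\int_{\mathbb R}f(x)g(y)\sgn(y-x)\,dx\,dy,\\
\langle f,g\rangle_{\rm c}&=-4\int_0^\infty\erfc(\gamma y)\ {\rm Im}\!\int_{\mathbb R}f(x+iy)\,\overline{g(x+iy)}\,dx\,dy.
\end{align*}

We need one fact about random matrices. Integrating the joint eigenvalue density \cite{LS,Ed} by Sinclair's formula \cite{Sin} gives \cite[Eq.~(3.8)]{FN08}
\begin{equation}\label{start}
Z_N^\tau(z)=C\det\big[z\langle f_j,g_k\rangle_{\rm r}+\langle f_j,g_k\rangle_{\rm c}\big]_{j,k=0}^{n-1},
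\end{equation}
where $f_j=x^{2j}e^{-x^2/2}$, $g_k=x^{2k+1}e^{-x^2/2}$, and $C$ does not depend on $z$. By bilinearity, \eqref{start} holds for any bases $\{f_j\}$ of $\mathcal P_+$ and $\{g_k\}$ of $\mathcal P_-$, with a different constant $C$.

Write $\hat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-i\xi x}\,dx$. Integrals without limits are over $\mathbb R$.

\begin{proposition}\label{P2}
Let $f,h\in\mathcal P$ have the same parity, and put $\rho=\hat f\,\overline{\hat h}$. Then
\[
\langle f,-h'\rangle_{\rm r}=2\int\rho(\xi)\,d\xi,\qquad
\langle f,-h'\rangle_{\rm c}=2\int\big(e^{(1-\tau)\xi^2/2}-1\big)\rho(\xi)\,d\xi.
\]
\end{proposition}

\begin{proof}
Integrating over $y$ gives $\langle f,-h'\rangle_{\rm r}=2\int fh$, so the first identity is Plancherel's theorem.

For the second, note that $\rho$ is a real even polynomial times $e^{-\xi^2}$. As functions of $x$, $f(x+iy)$ and $-h'(x+iy)$ have Fourier transforms $e^{-\xi y}\hat f(\xi)$ and $-i\xi e^{-\xi y}\hat h(\xi)$. Hence
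\[
\int f(x+iy)\,\overline{(-h')(x+iy)}\,dx=i\int\xi e^{-2\xi y}\rho(\xi)\,d\xi=-i\int\xi\sinh(2\xi y)\rho(\xi)\,d\xi.
\]
It follows that $\langle f,-h'\rangle_{\rm c}=2\int w(\xi)\rho(\xi)\,d\xi$, where, on integrating by parts,
\begin{align*}
w(\xi)&=\int_0^\infty2\xi\sinh(2\xi y)\erfc(\gamma y)\,dy\\
&=-1+\frac{2\gamma}{\sqrt\pi}\int_0^\infty\cosh(2\xi y)e^{-\gamma^2y^2}\,dy=e^{\xi^2/\gamma^2}-1.
\end{align*}
The order of integration may be exchanged because the integrand defining $w$ is nonnegative and $\gamma^{-2}=(1-\tau)/2<1$.
\end{proof}

Let $\psi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the Hermite functions. They form an orthonormal basis of $L^2(\mathbb R)$, and $\psi_k$ has the parity of $k$.

\begin{proposition}\label{P3}
We have
\begin{equation}\label{M}
Z_N^\tau(z)=\det\big(I+(z-1)M\big),\qquad M=\Big[\int e^{-sx^2}\psi_{2j}(x)\psi_{2k}(x)\,dx\Big]_{j,k=0}^{n-1}.
\end{equation}
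Consequently $K=N_{\mathbb R}^\tau/2$ satisfies \eqref{fact}, the $\lambda_j$ being the eigenvalues of $M$.
\end{proposition}

\begin{proof}
Put $a=\sqrt{(1+\tau)/2}$. The function $e^{-(1-\tau)\xi^2/4}\psi_{2j}(a\xi)$ is $e^{-\xi^2/2}$ times an even polynomial of degree $2j$. The Fourier transform maps $\mathcal P_+$ onto itself, so $\mathcal P_+$ has a basis $\{f_j\}$ with
\begin{equation}\label{basis}
\hat f_j(\xi)=e^{-(1-\tau)\xi^2/4}\psi_{2j}(a\xi),\qquad 0\le j<n.
\end{equation}
Differentiation maps $\mathcal P_+$ injectively into $\mathcal P_-$, so the functions $g_k=-f_k'$ form a basis of $\mathcal P_-$. By Proposition \ref{P2} and the substitution $x=a\xi$, the $(j,k)$ entry in \eqref{start} is
\[
2\int\big(1+(z-1)e^{-(1-\tau)\xi^2/2}\big)\psi_{2j}(a\xi)\psi_{2k}(a\xi)\,d\xi=\frac2a\big(\delta_{jk}+(z-1)M_{jk}\big).
\]
The constant is fixed by $Z_N^\tau(1)=1$, which proves \eqref{M}. Finally, $M$ is real symmetric, and its eigenvalues lie in $(0,1)$ because $0<e^{-sx^2}<1$ for $x\ne0$.
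\end{proof}

It remains to study the variance of $K$, which by Proposition \ref{P3} is $v=\Tr(M-M^2)$. We use the moments
\begin{equation}\label{mom}
\int x^2\psi_k^2\,dx=k+\tfrac12,\qquad\int x^4\psi_k^2\,dx=\tfrac34(2k^2+2k+1)\le3(k+\tfrac12)^2,
\end{equation}
which follow from the recurrence $\sqrt2\,x\psi_k=\sqrt{k+1}\,\psi_{k+1}+\sqrt k\,\psi_{k-1}$.

\begin{proposition}\label{P4}
Let $s\in(0,1]$ depend on $n$, and let $n\to\infty$. Then $v\to\infty$ if and only if $sn^2\to\infty$.
\end{proposition}

\begin{proof}
From $1-e^{-sx^2}\le sx^2$ and \eqref{mom} we get $v\le\Tr(I-M)\le sn^2$, so the condition is necessary.

Conversely, Bessel's inequality for the function $e^{-sx^2}\psi_{2j}$ gives $(M^2)_{jj}\le\int e^{-2sx^2}\psi_{2j}^2\,dx$. Since $e^{-u}-e^{-2u}\ge ue^{-2u}$, we obtain
\begin{equation}\label{low}
v\ge\sum_{j=0}^{n-1}\int sx^2e^{-2sx^2}\psi_{2j}(x)^2\,dx.
\end{equation}
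Assume $sn^2\to\infty$. By passing to subsequences it is enough to treat two cases.

\emph{Case 1: $s\ge\varepsilon>0$, as for fixed $\tau$.} On $J=\{1\le|x|\le2\}$ we have $sx^2e^{-2sx^2}\ge\varepsilon e^{-8}$, so it suffices to show that $\sum_{j\ge0}\int_J\psi_{2j}^2=\infty$. For any $r$, choose orthonormal real even functions $e_1,\dots,e_r$ supported in $J$. Bessel's inequality and Parseval's identity give
\[
\sum_{j\ge0}\int_J\psi_{2j}^2\ \ge\ \sum_{j\ge0}\sum_{i=1}^r\Big(\int e_i\psi_{2j}\Big)^2=r,
\]
and $r$ is arbitrary.

\emph{Case 2: $s\to0$, as for $\tau=1-\alpha^2/N$.} Put $b=2j+\frac12$. By \eqref{mom} and Jensen's inequality for the probability density $x^2\psi_{2j}^2/b$, the $j$th term of \eqref{low} is at least $sb\,e^{-6sb}$. Keep only the terms with $j<L=\min(n,\lfloor1/s\rfloor)$, for which $sb\le2$. Then
\[
v\ge e^{-12}s\sum_{j<L}(2j+\tfrac12)\ge\tfrac12e^{-12}sL^2\to\infty.\qedhere
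\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T}]
By Proposition \ref{P3} we may apply Proposition \ref{P1} to $K=N_{\mathbb R}^\tau/2$, with $m=\mu/2$ and $v=\sigma^2/4$. With $\varphi$ the standard normal density, this gives
\[
\Big|\frac\sigma2\,p^\tau_{2k,N}-\varphi\Big(\frac{2k-\mu}\sigma\Big)\Big|\le\frac{10}\sigma,\qquad k\in\mathbb Z.
\]
For $k=k(x)$ the argument of $\varphi$ is within $2/\sigma$ of $x$. As $|\varphi'|\le\frac14$, the bound \eqref{LCLT} follows. The criterion for $\sigma\to\infty$ is Proposition \ref{P4}, because $(1-\tau)/2\le s\le1-\tau$.
\end{proof}

\section{Exact checks and discussion}

Formula \eqref{M} can be compared with known probabilities. Its leading coefficient is $p^\tau_{N,N}=\det M$. Replacing the Hermite polynomials by monomials and rescaling $x$ gives
\[
p_{N,N}^\tau=(1+s)^{-N(N-1)/4}=\Big(\frac{1+\tau}2\Big)^{N(N-1)/4},
\]
in agreement with \cite[Eq.~(2.8)]{FN08}. For $N=4$ and $\tau=0$ one finds $\Tr M=11\sqrt2/16$ and $\det M=1/8$. Thus $p_{2,4}^0=11\sqrt2/16-1/4$, which is Edelman's value \cite{Ed}.

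The matrix $M$ necessarily has the same eigenvalues as the matrix in \cite[Prop.~2.1]{BMS}, whose entries involve the polynomials $H_{2j}(x/\sqrt{2\tau})$. The advantage of \eqref{M} is that its basis is orthonormal and independent of $\tau$, and this is what makes Proposition \ref{P4} short. That proposition does not give the leading constants of $\sigma^2$ found in \cite{FN08,BKLL}, and the LCLT does not need them. In the limit statement of Theorem \ref{T} one may replace $\mu$ and $\sigma$ by any approximations $\mu+o(\sigma)$ and $(1+o(1))\sigma$.

The proof also adapts to odd $N=2n+1\ge3$, a case not treated in \cite{F,BMS}; see also the comments on odd sizes in \cite{BJLS}. The law of $X/\sqrt{1-\tau^2}$ is that of the GinOE reweighted by a factor $e^{\tau\lambda^2/2}$ for each eigenvalue $\lambda$. After rescaling, \cite[Th.~2.1]{Sin} therefore states that $\sum_kz^kp^\tau_{2k+1,N}$ is a constant multiple of
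\[
{\rm Pf}\begin{bmatrix}\big[z\langle u_j,u_k\rangle_{\rm r}+\langle u_j,u_k\rangle_{\rm c}\big]&\big[\int u_j\big]\\[3pt]-\big[\int u_k\big]^T&0\end{bmatrix}
\]
for any basis $u_1,\dots,u_N$ of $\mathcal P$. Define odd functions $f_0,\dots,f_{n-1}$ by \eqref{basis} with $i\psi_{2j+1}$ in place of $\psi_{2j}$. As the basis take the $f_j$, the $-f_j'$, and $e^{-x^2/2}$. Only the last function has a nonzero integral, and both skew products vanish on pairs of equal parity. So the Pfaffian reduces to the determinant in \eqref{start} with $g_k=-f_k'$, and Proposition \ref{P2} gives \eqref{M} with $\psi_{2j+1},\psi_{2k+1}$ in place of $\psi_{2j},\psi_{2k}$. The proof of Proposition \ref{P4} goes through with odd functions $e_i$, with $b=2j+\frac32$, and with the upper bound $v\le2sn^2$. Hence Theorem \ref{T} holds for odd $N\ge3$ as well, with $2k(x)$ replaced by the least odd integer not less than $\mu+\sigma x$.

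\end{document}
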